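# Learning Safety Controllers for Unknown Linear Systems with Polynomially Many Resets under Exogenous Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an unknown linear system must be reset to the origin before it is kept within polyhedral state and input constraints forever. The disturbances are bounded and exogenous: they are arbitrary, except that they do not react to the learner's random choices between two resets. We assume that some controller with knowledge of the model is safe against slightly larger disturbances. Let $R$ bound the dimension, the norm of the system matrices, the inverse of this margin, the size of the invariant set and its inputs, and the inverse inner radius of the constraints. We construct a randomized learner whose expected total number of resets is polynomial in $R$, with a large exponent. It needs no initial controller, and the system may be unstable and uncontrollable. If a linear state feedback is safe with the margin, the learner can be made computationally efficient. In contrast, on a family with elliptical invariant sets and $R$ linear in the dimension, every deterministic learner needs exponentially many resets. So does every randomized learner if the disturbance may depend on the state.

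## 1. Introduction

A safety controller keeps the state and input of a system within prescribed limits despite disturbances. When no model is available, it must be obtained from data. Zhong, Zamani, and Caccamo [1] consider this task for linear systems whose disturbances are known only to lie in a ball. They give a semidefinite program whose feasibility yields an invariant ellipsoid and a linear feedback. They leave open how to close the gap to model-based synthesis, and they point out the lack of identification error bounds for such disturbances. Behind both issues is a basic question. If a system can be kept safe with its model, can it be kept safe without it, and how many failures does it take to learn how?

Existing methods fall into two groups. *Offline methods*, such as [1–3], look for one controller that works for all systems consistent with the data. Their certificates are rigorous, but such a controller need not exist even when the true system is safe with a wide margin. Moreover, the experiment that produces the data may itself be unsafe.

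*Online methods* improve the controller during operation. Constraints can be enforced when the model is known [4, 5], or when the disturbances are stochastic and a good initial model is available [6]. For unknown systems with non-stochastic disturbances, the regret bounds of [7, 8] start from a stable system or a stabilizing controller. Chen and Hazan [9] remove this requirement for strongly controllable systems by using exponentially large inputs. They also prove that an exponential cost is unavoidable without resets. The closest work is that of Ho, Le, Doyle, and Yue [10], who bound the total number of violations without using resets. Their bound is polynomial when consistent models can be chased competitively, as in a convex parameter set all of whose members admit robust controllers. For general parameter sets it involves a packing number, which is exponential in the dimension. The set of systems that can be kept safe is not convex.

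In this paper, we allow the learner to reset the system to the origin, and we count every reset, including those spent on experiments. The results are as follows.

1. Suppose that some controller, possibly nonlinear, is safe with a margin, and that the disturbances are exogenous. Then a randomized learner is safe forever after a number of resets that is polynomial in the parameter $R$ of Definition 2.3. If that controller is a linear state feedback, the computation per time step is also polynomial with high probability (Theorem 3.1).
2. Both randomization and exogeneity are necessary. Without either one, $\lfloor e^{m/(72\lambda^2)}/(68\lambda)\rfloor$ resets can be required for systems with $m$ inputs that tolerate $\lambda$ times the actual disturbance, for $2\le\lambda\le\sqrt m$ (Theorem 3.9). This obstruction disappears once $\lambda$ exceeds the square root of the dimension by a logarithmic factor (Proposition 3.10).

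To our knowledge, Theorem 3.1 is the first bound polynomial in the dimension for this class of systems and disturbances.

Several ingredients are known. Random probing against arbitrary exogenous noise appears in [7, 8, 11]. Subtracting the effect of one's own inputs is the idea of the Youla parametrization and of "nature's y's" in [8]. We also use the halving and perceptron arguments [12, 13] and randomly shifted rounding as in [14]. Increasing the horizon gradually resembles the discount annealing of [15]. The lower bound and its threshold adapt arguments for misspecified linear models [16, 17]; see [18] for exponential bounds in worst-case identification. The new step is an induction that alternates safe operation and measurement without accumulating error from one horizon to the next.

Section 2 formulates the problem, and Section 3 states the results. Section 4 examines the family behind the lower bound, and Section 5 concludes. The proofs are collected in the Appendix.

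## 2. Preliminaries and Problem Formulation

### 2.1. Notations

We write $|x|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $|x|_P^2=x^\top Px$, and $[x;u]$ for a stacked vector. Signals are defined on an integer interval $[0,k]$ or on $\mathbb N$. Their peak norm is $\|z\|=\sup_t|z(t)|$. For operators on signals, $\|\cdot\|$ is the induced norm, and for constant matrices it is the spectral norm.

A linear operator $G$ with blocks $G(t,h)$ is *causal* if $G(t,h)=0$ for $t<h$. On a finite interval we also regard signals as vectors and operators as matrices. We then write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2. System

Consider
$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad d(t)^\top d(t)\le\gamma, \tag{2.1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the bound $\gamma>0$ is known, and $\Theta=[A\ B]$ is unknown. Dividing $x,u,d$ by $\sqrt\gamma$, we take $\gamma=1$. As in [1], the safety set and the input set are known, possibly unbounded, polyhedra
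$$S=\{x\mid a_ix\le1,\ i=1,\dots,\mathsf i\},\qquad U=\{u\mid b_ju\le1,\ j=1,\dots,\mathsf j\}.$$
Put $p=n+m$, $z=[x;u]$, and $Z=S\times U$.

The system is operated in *episodes*, each starting from $x(0)=0$. After observing $x(t)$, a *learner* either applies an input with $z(t)\in Z$ or *resets*, which starts a new episode. In particular, it must reset if $x(t)\notin S$.

Let $\mathcal N$ be the total number of resets. The input constraints are never violated, and the state constraints are violated at most $\mathcal N$ times. If $\mathcal N<\infty$, the last episode is infinite and safe.

**Definition 2.1.** The disturbance is *exogenous* if, in each episode, the whole sequence $d(0),d(1),\dots$ is fixed before the learner draws its fresh random numbers for that episode. The sequence may depend on the system, on the learner's algorithm, and on all earlier episodes.

This covers every deterministic sequence indexed by absolute time. It also covers every bounded random process independent of the learner's random numbers, whatever its mean and correlations.

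**Remark 2.2.** Some form of reset is needed. Take $x^+=\pm10x+u+d$, $S=[-2,2]$, and $U=[-20,20]$. The feedback $u=\mp10x$ is safe even for $|d|\le2$. Choose the sign of the system and $d(0)=\pm1$ independently at random, and set later disturbances to zero. Any learner then has $|x(2)|\ge10$ with probability at least $1/4$, after which no admissible input prevents divergence.

### 2.3. Problem Formulation

Write $Z_R=Z\cap R\mathbb B$.

**Definition 2.3.** Let $R\ge p$. The system is *$R$-safe* if $\|\Theta\|\le R$, $R^{-1}\mathbb B\subseteq Z$, and there are a set $C\ni0$ and a map $\kappa:C\to\mathbb R^m$ such that, for all $x\in C$,
$$[x;\kappa(x)]\in Z_R,\qquad Ax+B\kappa(x)+(1+1/R)\mathbb B\subseteq C. \tag{2.2}$$
It is *linearly $R$-safe* if one can take $\kappa(x)=Kx$.

Both properties are preserved when $R$ increases. Controllers with memory give no larger class: take $C$ to be the set of reachable states, and let $\kappa(x)$ be any input used at $x$.

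In the terminology of [1], suppose that the system has a $\lambda^2\gamma$-robust safety invariant (RSI) ellipsoid for some $\lambda>1$, with a controller that respects $U$. Then it is linearly $R$-safe for all sufficiently large $R$.

**Problem 2.4.** Design a learner, given only $\gamma$ and $Z$, for which $\mathcal N$ is polynomial in $R$ for every $R$-safe system and every exogenous disturbance.

## 3. Main Results

### 3.1. A Polynomial Bound on the Number of Resets

**Theorem 3.1.** *There is an absolute constant $c$ with the following properties.*

1. *There is a randomized learner, given only $\gamma$ and $Z$, such that for every $R$, every $R$-safe system, and every exogenous disturbance,*
$$\mathbb E\,\mathcal N\le R^c,\qquad \mathbb P(\mathcal N\le R^c)\ge1-2^{-R}.$$
*In particular, $\mathcal N$ is almost surely finite.*
2. *For linearly $R$-safe systems, a second learner achieves the same bounds and, with probability at least $1-2^{-R}$, uses at most $(\mathsf i+\mathsf j+1)R^c$ operations at every time step.*

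Operations are counted in exact real arithmetic, including square roots, rounding, and random draws.

**Remark 3.2.** The theorem assumes neither controllability nor persistency of excitation of the state, so $(A,B)$ need not be identifiable. It bounds the number of resets, but not the time of the last one, because a disturbance may excite a new mode arbitrarily late. The exponent $c$ is large and has not been optimized. The first learner enumerates exponentially many candidate systems.

In Sections 3.2 and 3.3 and their proofs, the system is $R$-safe for a known integer $R\ge R_0$. The proof of Theorem 3.1 removes this knowledge by doubling. Set
$$H=R^5,\quad L=R^{13},\quad \sigma=\frac1{8R},\quad \theta=R^{-16},\quad q=R^{-c_1},\quad \eta=R^{-c_2},\quad N=R^{c_3}.$$
The absolute integers $c_1,c_2,c_3,R_0$ are chosen in this order, each sufficiently large given the earlier ones. In particular, $R\ge256$, $\eta\le q\le R^{-3}$, and $e^{-R^2/2}\le\eta^4$.

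We write $f\lesssim g$ if $f\le R^{c'}g$ for an absolute constant $c'$ that **does not depend on $c_1,c_2,c_3$ or on the horizon**. The symbol $O_R(g)$ denotes a term of norm $\lesssim g$. On $[0,k]$ with $k\le H$, all the norms of Section 2.1 are equivalent up to factors $\lesssim1$.

### 3.2. Frames and Safe Episodes

Define the unknown causal operator $D$ by
$$(Dz)(0)=x(0),\qquad (Dz)(t)=x(t)-\Theta z(t-1)\quad(t\ge1).$$
Every episode satisfies $Dz=w$, where $w(0)=0$ and $w(t)=d(t-1)$. In place of a model, the learner maintains a well-conditioned basis of trajectories with $Dz\approx0$.

**Definition 3.3.** An *$\varepsilon$-frame* on $[0,k]$ or $\mathbb N$ is a pair $(G,\Lambda)$ of causal linear operators. Here $G$ maps $\mathbb R^m$-valued signals to $\mathbb R^p$-valued signals, and $\Lambda$ maps in the opposite direction. We require:

1. $G(t,t)=[0;J_t]$ for some $J_t\in\mathbb R^{m\times m}$, and $\Lambda(t,t)G(t,t)=I$;
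2. $\|G\|,\|\Lambda\|\le L$;
3. $\|DG\|\le\varepsilon$ and $\|\Lambda G-I\|\le\varepsilon$.

A frame on $[0,k]$ is *normalized* if $G$ has orthonormal columns and $\Lambda G=I$.

Put $\Pi=I-G\Lambda$ and $\zeta=\Pi z$, so that $z=\zeta+G\Lambda z$. By the first condition, the block of $\Lambda(t,t)$ acting on $u(t)$ is $J_t^{-1}$. Hence $\zeta(t)$ does not depend on $u(t)$, and $\zeta(0)=0$ whenever $x(0)=0$. Moreover, each desired value of $(\Lambda z)(t)$ is produced by exactly one input $u(t)$.

The next lemma shows that $\zeta$ is almost a function of the disturbance alone.

**Lemma 3.4.** *There is a causal operator $\Phi$, depending only on the system, with $D\Phi=I$ and $\|\Phi\|\lesssim1$, such that every $\varepsilon$-frame with $\varepsilon\le\eta$ satisfies*
$$\|\Pi-\Pi\Phi D\|\lesssim\varepsilon.$$

**Definition 3.5.** A *policy* is a causal map $\xi\mapsto v$, fixed before an episode starts. Given a frame and a policy, an episode is run as follows. Draw a scalar $o$ uniformly from $[0,1)$ and independent uniform vectors $s(t)\in\{\pm1\}^m$. At time $t$:

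1. Compute $\zeta(t)$ and round it componentwise to $\xi(t)=q\lfloor\zeta(t)/q+o\rfloor$.
2. Obtain $v(t)$ from the policy, and put $y(t)=(\xi+Gv)(t)$.
3. If $y(t)\notin(1-\sigma)Z_R$, raise an *alarm* and reset. Otherwise, apply the input for which $(\Lambda z)(t)=v(t)+\theta s(t)$.

For a frame on $[0,k]$, an episode without an alarm is called *complete*. It is reset after $x(k+1)$ has been observed.

**Lemma 3.6.** *Fix an $\eta$-frame. In the episodes of Definition 3.5, every applied pair $z(t)$ lies in $Z_R$. Moreover, the policy can be updated between episodes, without knowledge of $\Theta$, so that the total number of alarms is $\lesssim1$. This holds for all disturbances in $\mathbb B$, exogenous or not.*

*For a linearly $R$-safe system, one can use $v=\Lambda Q\xi$, where $Q$ is a convolution with $H+1$ coefficients that is updated by one gradient step per alarm.*

### 3.3. Direct Data-driven Computation of Frames

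Long safe experiments require a frame, while computing a frame requires long experiments. We resolve this by extending the horizon one step at a time. On $[0,0]$, the pair $G=[0;I]$, $\Lambda=[0\ I]$ is a normalized $0$-frame.

Given a normalized frame on $[0,k]$, run $N$ episodes as in Lemma 3.6. Let $s_\ell$ be the signs on $[0,k]$ in episode $\ell$. If the episode is complete, let $z_\ell$ be its trajectory on $[0,k+1]$, with $u(k+1):=0$. Otherwise, put $z_\ell=0$. Form
$$M=\frac1{N\theta}\sum_{\ell=1}^N z_\ell s_\ell^\top. \tag{3.1}$$
Then perform three operations.

1. Set to zero the blocks $M(t,h)$ with $t<h$ and the state part of each $M(h,h)$. Append a block column whose only nonzero block is $[0;I]$ at time $k+1$. Call the result $\widehat G$.
2. Orthonormalize the columns of $\widehat G$ from last to first, obtaining $G^+$.
3. Let $\Lambda^+$ be the causal left inverse of $G^+$ of least Frobenius norm.

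**Lemma 3.7.** *Let $k<H$, let $(G,\Lambda)$ be a normalized $\eta^4$-frame on $[0,k]$, and let the disturbance be exogenous. Conditionally on the past, $(G^+,\Lambda^+)$ is a normalized $\eta^4$-frame on $[0,k+1]$, except with probability $\lesssim e^{-R^2/2}$.*

The accuracy is the same before and after the extension. This matters because even a constant-factor loss per step would make the final bound exponential. The equation error $DM$ is biased only by the aborted episodes, and their number is bounded independently of $N$. The old frame is needed only to keep the experiment safe and the new basis well conditioned. The rounding ensures that the policy rarely reacts to the probing signs.

**Lemma 3.8.** *From a normalized $\eta^4$-frame on $[0,H]$, one can compute an $\eta$-frame $(G_\infty,\Lambda_\infty)$ on $\mathbb N$ by solving $m+1$ least-squares problems. Here $G_\infty$ is a convolution with $H+1$ coefficients, and $\Lambda_\infty z=u-\widehat Kx$ for a constant matrix $\widehat K$.*

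The learner performs $H$ extensions, restarting the policy update for each frame. It then applies Lemma 3.8 and runs Lemma 3.6 on $\mathbb N$. Exogeneity is used only during the $HN$ episodes of the extensions.

### 3.4. Necessity of Randomization and Exogeneity

**Theorem 3.9.** *Let $2\le\lambda\le\sqrt m$, and put*
$$N_0=\left\lfloor \frac{e^{m/(72\lambda^2)}}{68\lambda}\right\rfloor.$$
*There is a finite family of linearly $9m$-safe systems with $n=m+1$ and common boxes $S,U$. Each has an invariant ellipsoid in $S$, with an admissible linear feedback, for disturbances of norm at most $\lambda$. The following hold for disturbances of norm at most $1$, even if the learner knows the family.*

1. *Every deterministic learner has $\mathcal N\ge N_0$ for some member and some exogenous disturbance.*
2. *Every randomized learner has $\mathbb P(\mathcal N\ge N_0)\ge1/2$ for some member and some disturbance that is a fixed function of the current state.*

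The range of margins in which this bound is superpolynomial is optimal up to logarithmic factors.

**Proposition 3.10.** *Let $\tau=\lceil11p\log_2R\rceil$ and $\lambda\ge1+2\sqrt\tau$. Suppose that the system satisfies Definition 2.3 with $1+1/R$ replaced by $\lambda$. Then a deterministic learner that knows $R$ and $\lambda$ achieves $\mathcal N<\tau$ for all disturbances in $\mathbb B$.*

## 4. Case Study

We now describe the family in Theorem 3.9. It consists of an integrator driven through $m$ delayed actuators of unknown polarities $b\in\{\pm1\}^m$. With $x=[x_0;x']\in\mathbb R\times\mathbb R^m$, let
$$x_0^+=x_0+\frac{b^\top x'}{\sqrt m}+d_0,\qquad (x')^+=\frac{3\lambda}{\sqrt m}\,u+d', \tag{4.1}$$
and take $S=[-8\lambda,8\lambda]^{m+1}$ and $U=[-1,1]^m$.

First suppose that $b$ is known. The vectors $h_\pm=[1;\pm b/\sqrt m]$ are orthogonal and have norm $\sqrt2$. The feedback $u=-b\,h_+^\top x/(3\lambda)$ gives $x^+=h_-h_+^\top x+d$. Define
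$$|x|_*^2=|x|^2+\tfrac{15}2(h_+^\top x)^2 .$$
Then $|x|_*^2\ge8(h_+^\top x)^2$ and $|d|_*\le4|d|$, so
$$|x^+|_*\le\tfrac12|x|_*+4|d|.$$
The ellipsoid $\{|x|_*\le8\lambda\}$ is therefore invariant for $|d|\le\lambda$. It lies in $S$, and on it $|u_j|\le\sqrt8/3<1$. Also, $\|\Theta\|\le3$, $|z|\le9\sqrt m$, and $\mathbb B\subseteq Z$. Thus the system is linearly $9m$-safe.

Now suppose that $b$ is unknown, and fix $\lambda=2$. Theorem 3.1 gives an efficient learner with $m^{O(1)}$ resets, whereas deterministic learners need $e^{\Omega(m)}$ resets.

The family also limits offline certificates. Collect at most $\frac14e^{m/(72\lambda^2)}$ samples from the origin, with $d=0$ and with open-loop inputs in $U$, possibly random. By (A.10) below, for some $b$ these data are, with probability at least $1/2$, also consistent with the system $b=0$ under $|d|\le1$. That system contains an uncontrolled integrator and cannot be kept safe. Hence no method that certifies all consistent systems, including that of [1], can return a controller from such data.

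## 5. Conclusions

Under exogenous bounded disturbances, a linear system that can be kept safe with a margin can also be kept safe without its model, after a number of resets polynomial in $R$. Deterministic learning or state-dependent disturbances can make this number exponential. The result concerns what is possible in principle, and the exponents are too large for direct use. It remains open whether the bound can be polynomial in the dimension and inverse margin while only polylogarithmic in the other scales.

## Appendix

We first show that safety implies a quantitative form of stabilizability.

**Lemma A.1.** *For an $R$-safe system, there are $P$ and $K_0$ with $I\preceq P\preceq R^3I$ such that, with $W=I+B^\top PB$,*
$$|z|^2+|\Theta z|_P^2-|x|_P^2=|u-K_0x|_W^2\qquad\text{for all }z=[x;u]. \tag{A.1}$$
*The gain $K=K_0$ satisfies*
$$\|[I;K](A+BK)^t\|\le R^{3/2}e^{-t/(2R^3)}. \tag{A.2}$$
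*In the linearly $R$-safe case, the gain in Definition 2.3 also satisfies (A.2).*

**Proof.** Let $\mathcal G\subseteq R\mathbb B$ be the closed convex hull of the points $\frac12([x;\kappa(x)]-[\tilde x;\kappa(\tilde x)])$ with $x,\tilde x\in C$. Let $C'$ be its projection onto the state. Applying (2.2) with $d$ and $-d$ gives $\Theta\mathcal G+\mathbb B\subseteq C'$. Since $0\in\mathcal G$, we have $\mathbb B\subseteq C'\subseteq R\mathbb B$. Hence $\Theta\mathcal G+R^{-1}C'\subseteq C'$, and comparing support functions gives $\Theta\mathcal G\subseteq(1-1/R)C'$.

From every $x(0)\in\mathbb B$ there is therefore a disturbance-free trajectory with $z(t)\in(1-1/R)^t\mathcal G$. Its cost $\sum_t|z(t)|^2$ is at most $R^3$. In the linear case, $\mathcal G$ lies in the graph of $K$, which proves (A.2) for that gain.

Let $P$ and $K_0$ be the Riccati solution and the optimal gain for this cost. Then $I\preceq P\preceq R^3I$, and (A.1) is the standard completion of squares. Under $u=K_0x$, it gives $|z|^2\le|x|_P^2$ and $|x^+|_P^2\le(1-R^{-3})|x|_P^2$. This proves (A.2). ∎

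For a gain $K$, put $A_K=A+BK$ and $F_Kz=u-Kx$. Define
$$(\Phi_Kw)(t)=\sum_{h\le t}[I;K]A_K^{t-h}w(h),\qquad (\Psi_Kv)(t)=[0;v(t)]+\sum_{h<t}[I;K]A_K^{t-1-h}Bv(h).$$
The unique solution of $Dz=w$, $F_Kz=v$ is $z=\Phi_Kw+\Psi_Kv$. Thus
$$\Phi_KD+\Psi_KF_K=I,\qquad D\Phi_K=I,\qquad D\Psi_K=0,\qquad F_K\Psi_K=I. \tag{A.3}$$
If $K$ satisfies (A.2), all these operators have norm $\lesssim1$. We omit the subscript when $K=K_0$. Summing (A.2) gives, on every finite interval,
$$\|F\|_2\le R^{3/2},\qquad\|\Psi\|_2\le4R^{11/2}. \tag{A.4}$$

**Proof of Lemma 3.4.** By causality, it suffices to obtain a uniform bound on finite initial intervals. There, (A.3) gives
$$(\Lambda\Psi)(FG)=\Lambda G-\Lambda\Phi DG=I+O_R(\varepsilon).$$
The error has norm at most $1/2$ by the choice of $\eta$. Both factors on the left are square matrices, so $FG$ is invertible and $\|(FG)^{-1}\|\le2\|\Lambda\Psi\|\lesssim1$.

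Next, $\Pi G=G(I-\Lambda G)=O_R(\varepsilon)$. Hence
$$\Pi\Psi=(\Pi G-\Pi\Phi DG)(FG)^{-1}=O_R(\varepsilon).$$
The claim follows from $\Pi-\Pi\Phi D=\Pi\Psi F$. ∎

**Proof of Lemma 3.6.** *Admissibility.* If there is no alarm at time $t$, then
$$z(t)=y(t)+(\zeta-\xi)(t)+\theta(Gs)(t). \tag{A.5}$$
The last two terms have total norm at most $q\sqrt p+\theta L\sqrt m\le2R^{-5/2}\le\sigma/R$. Since $(\sigma/R)\mathbb B\subseteq\sigma Z_R$, convexity gives $z(t)\in Z_R$.

*The observed signal.* Put $\zeta^\circ=\Pi\Phi w$, which depends only on the frame, the system, and the disturbance. Every observed state has norm at most $R^2+1$, including the state at an alarm. As $\zeta(t)$ does not depend on $u(t)$, we may set $u(t)=0$ when estimating it. Lemma 3.4 then gives, throughout the episode,
$$|\zeta(t)-\zeta^\circ(t)|\le\eta' \tag{A.6}$$
for a deterministic $\eta'\lesssim\eta$. Moreover, $D\zeta^\circ=w-DG\Lambda\Phi w$. Consequently,
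$$\|\xi\|\lesssim1,\qquad \xi=\zeta^\circ+O_R(q),\qquad D\xi=w+O_R(q). \tag{A.7}$$

*The general case.* Among the matrices that are $R$-safe for $Z$, choose a maximal family $\{\Theta_j\}$ with pairwise distances greater than $1/(4R^2)$. A volume comparison bounds its size by $(1+8R^3)^{np}$, whose logarithm is $\lesssim1$.

For each $j$, scale a pair from Definition 2.3 by $1-2\sigma$. This gives $(C_j,\kappa_j)$ with $0\in C_j$ and graph in $(1-2\sigma)Z_R$. The set $C_j$ is invariant for $\Theta_j$ under disturbances of norm at most $1+1/(2R)$, because $(1-2\sigma)(1+1/R)\ge1+1/(2R)$. Extend $\kappa_j$ by zero outside $C_j$.

Maintain a set $\mathcal J$ of candidates, initially all of them. In each episode, candidate $j$ generates signals $v^j$ and $y^j=\xi+Gv^j$ as follows. The state part $x^j(t)$ of $y^j(t)$ does not depend on $v^j(t)$. There is thus a unique $v^j(t)$ for which $y^j(t)=[x^j(t);\kappa_j(x^j(t))]$. Use this value if the point lies in $(1-2\sigma)Z_R$. Otherwise, *mark* $j$ and put $v^j=0$ from this time to the end of the episode. The policy $v$ is the average of $v^j$ over $\mathcal J$. After an alarm, delete the marked candidates.

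Before $j$ is marked, we have
$$\|v^j\|\le2\|\Lambda Gv^j\|\le2L(R+\|\xi\|).$$
Afterwards $v^j$ vanishes. Hence $\|y^j\|\le Y$ throughout the episode, for a deterministic $Y\lesssim1$. The signal $y$ is the average of the $y^j$. If the marked fraction is at most $\sigma/(RY)$, then
$$y(t)\in(1-2\sigma)Z_R+(\sigma/R)\mathbb B\subseteq(1-\sigma)Z_R.$$
Each alarm therefore deletes more than a fraction $\sigma/(RY)$ of $\mathcal J$.

By maximality, some $j$ has $\|\Theta_j-\Theta\|\le1/(4R^2)$. We claim that it is never marked. Since $\xi(0)=0$, we have $x^j(0)=0\in C_j$. Suppose that $x^j$ has stayed in $C_j$ through time $t$, so that $j$ is unmarked through that time. By (A.7), $Dy^j=D\xi+DGv^j=w+O_R(q)$. Hence
$$|x^j(t+1)-\Theta_jy^j(t)|\le1+\frac1{4R}+O_R(q)\le1+\frac1{2R},$$
and $x^j(t+1)\in C_j$. This proves the claim. Thus $\mathcal J$ is never empty, and the number of alarms is at most $(RY/\sigma)\,np\ln(1+8R^3)\lesssim1$.

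*The linear case.* Let $K$ be the safe gain. We identify a convolution $Q$ with its coefficients $Q_0,\dots,Q_H\in\mathbb R^{p\times p}$, and write $\|Q\|_F^2=\sum_h\|Q_h\|_F^2$. Let $Q^*$ be the truncation of the convolution $\Phi_KD$ to these lags. By (A.2),
$$\|Q^*\|_F\lesssim1,\qquad\|Q^*-\Phi_KD\|\lesssim e^{-R^2/2}\le q.$$

For the signal $\xi$ observed in an episode, put $y_Q=\xi+G\Lambda Q\xi$ and $z^*=\Phi_Kw$. By (2.2) and linearity,
$$z^*(t)\in(1+1/R)^{-1}Z_R\subseteq(1-4\sigma)Z_R.$$
Since $Dz^*=w$, Lemma 3.4 and (A.7) give $\xi=\Pi z^*+O_R(q)$ and $Q^*\xi=z^*+O_R(q)$. Therefore
$$y_{Q^*}=\Pi z^*+G\Lambda z^*+O_R(q)=z^*+O_R(q).$$
By the choice of $q$, we get $y_{Q^*}(t)\in(1-3\sigma)Z_R$.

Start with $Q=0$. At an alarm at time $t$, choose a row vector $a$ such that $az\le1$ on $Z_R$ and $ay(t)>1-\sigma$. Either a defining inequality of $Z$ or $a=y(t)^\top/(R|y(t)|)$ will do. We have $|a|\le R$ because $R^{-1}\mathbb B\subseteq Z_R$.

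With $\xi$ held fixed, the map $Q\mapsto ay_Q(t)$ is affine. Its gradient $g$ satisfies $\|g\|_F\lesssim1$ and $\langle g,Q-Q^*\rangle\ge2\sigma$. The update
$$Q\leftarrow Q-2\sigma g/\|g\|_F^2$$
decreases $\|Q-Q^*\|_F^2$ by at least $4\sigma^2/\|g\|_F^2$. Hence there are $\lesssim1$ alarms. ∎

**Proof of Lemma 3.7.** We use the Azuma–Hoeffding inequality in the following form. A sum of $N$ martingale differences, each bounded by $\beta$, exceeds $\beta R\sqrt N$ in absolute value with probability at most $2e^{-R^2/2}$.

Below we apply it to $\lesssim1$ scalar sums, each with $\beta\lesssim1$. In episode $\ell$, we condition on the past and on its disturbance $w_\ell$. By exogeneity, $o_\ell$ and $s_\ell$ remain independent and uniform. We work on the event that all these sums are $\lesssim\sqrt N$, whose complement has probability $\lesssim e^{-R^2/2}$. Recall that only $\lesssim1$ episodes end in an alarm.

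*Step 1: equation error.* In a complete episode, $Dz_\ell=w_\ell$ on $[0,k+1]$. Thus $N\theta\,DM$ differs from $\sum_\ell w_\ell s_\ell^\top$ by $O_R(1)$. The entries of the latter are martingale sums, so $\|DM\|\lesssim N^{-1/2}$.

*Step 2: causality.* The actual values $z(t)$ for $t<h$, and $x(h)$, are determined before $s(h)$ is used. Define them to be zero if the episode ends before they are produced. Their products with $s(h)^\top$ are then bounded martingale differences. The resulting sums differ from the corresponding entries of $N\theta M$ only through episodes with an alarm. Hence the entries set to zero in forming $\widehat G$ are $\lesssim N^{-1/2}$. The appended column is annihilated by $D$, and so
$$\|D\widehat G\|\lesssim N^{-1/2}. \tag{A.8}$$

*Step 3: conditioning.* For episode $\ell$, consider a hypothetical run with the same policy and offset, but with $\zeta^\circ$ in place of $\zeta$. Let $y^\circ_\ell$ be its signal $y$ on $[0,k]$, or zero if it raises an alarm. Then $\|y^\circ_\ell\|\le R$, and $y_\ell^\circ$ does not depend on $s_\ell$.

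Call the episode *bad* if, for some $t\le k$, a coordinate of $\zeta^\circ(t)/q+o_\ell$ lies within $\eta'/q$ of an integer. This has conditional probability at most $2p(k+1)\eta'/q$. Applying the concentration bound to the centered indicators, the number of bad episodes is $\lesssim N\eta/q+\sqrt N$.

In a complete episode that is not bad, (A.6) shows that $\zeta$ and $\zeta^\circ$ have the same rounding. Its signal $y$ is therefore $y^\circ_\ell$. Let $M'$ consist of the block rows $0,\dots,k$ of $M$. By (A.5),
$$M'=\frac1{N\theta}\sum_\ell y_\ell^\circ s_\ell^\top+G\,\frac1N\sum_\ell s_\ell s_\ell^\top+O_R\!\left(q+\frac\eta q+N^{-1/2}\right).$$
The entries of $y^\circ_\ell s_\ell^\top$ and $s_\ell s_\ell^\top-I$ are martingale differences. Hence
$$M'=G+O_R\!\left(q+\eta/q+N^{-1/2}\right).$$
By Step 2 and the order in which $q,\eta,N$ are chosen, the restriction of $\widehat G$ to $[0,k]$ is within $1/2$ of $G$ in spectral norm. The input part of $(\widehat Gv)(k+1)$ is exactly $v(k+1)$. Since $G$ has orthonormal columns, it follows that $\|\widehat Gv\|_2\ge\frac12\|v\|_2$ for every $v$.

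*Step 4: normalization.* The orthonormalization gives $G^+=\widehat GT$, with $T$ lower triangular and $\|T\|_2\le2$. Thus $G^+$ is causal, its diagonal blocks have zero state part, and $\|G^+\|\le\sqrt{H+1}\le L$. By (A.8) and the choice of $N$, we have $\|DG^+\|\le\eta^4$ and $\|\Phi DG^+\|_2\le1/2$. From (A.3),
$$\|v\|_2=\|G^+v\|_2\le\tfrac12\|v\|_2+\|\Psi\|_2\|FG^+v\|_2 .$$
Hence the square causal matrix $FG^+$ is invertible, and $(FG^+)^{-1}F$ is a causal left inverse of $G^+$. By (A.4), its spectral norm is at most $8R^7$. Its rank is at most $m(H+1)$. Minimality of $\Lambda^+$ now gives
$$\|\Lambda^+\|\le\sqrt{H+1}\,\|\Lambda^+\|_F\le8(H+1)\sqrt m\,R^7\le L.$$
Finally, $\Lambda^+G^+=I$ implies $\Lambda^+(t,t)G^+(t,t)=I$. ∎

**Proof of Lemma 3.8.** Put $\nu=\eta^4$. For a signal $r=[x;u]$ on $[0,H]$, define
$$\Omega(r)=\sum_{t=0}^{H-1}|r(t)|^2+2R^3|r(H)|^2.$$
For each standard basis vector $e_i\in\mathbb R^m$, let $r_i$ minimize $\Omega$ over the range of $G$, subject to $r(0)=[0;e_i]$.

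For any $r$ with this initial value, sum (A.1) over $t<H$ and use $x(t+1)=\Theta r(t)+(Dr)(t+1)$. This gives
$$\Omega(r)=|e_i|_W^2+E(r)+O_R(\|Dr\|\,\|r\|), \tag{A.9}$$
where
$$E(r)=\sum_{t=1}^{H-1}|(Fr)(t)|_W^2+2R^3|r(H)|^2-|x(H)|_P^2\ \ge\ \sum_{t=1}^{H-1}|(Fr)(t)|^2+|r(H)|^2.$$

Let $\psi$ be the response of $\Psi$ to the impulse $e_i$ at time zero. Then $D\psi=0$, $(F\psi)(t)=0$ for $t\ge1$, and $|\psi(H)|\lesssim\nu$. The signal $G\Lambda\psi=\psi-\Pi\psi$ is feasible, since $(\Pi\psi)(0)=0$. By Lemma 3.4, it equals $\psi+O_R(\nu)$. Thus (A.9) gives
$$\|r_i\|_2^2\le\Omega(r_i)\le|e_i|_W^2+O_R(\nu)\le R^5+2.$$
Since $G$ has orthonormal columns, $\|Dr_i\|\lesssim\nu$. Applying (A.9) to $r_i$ now gives $E(r_i)\lesssim\nu$.

Put $g_t=[r_1(t)\ \cdots\ r_m(t)]$, and let $G_\infty$ be the convolution with coefficients $g_0,\dots,g_H$. We have shown that
$$g_0=[0;I],\qquad\|g_H\|\lesssim\eta^2,\qquad\sum_{t=1}^H\big\|[-K_0\ \ I]g_t\big\|_F^2\lesssim\eta^4.$$
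Also, $\|G_\infty\|\le\sqrt{m(H+1)(R^5+2)}\le L$. The coefficients of $DG_\infty$ are $O_R(\nu)$ at lags up to $H$, equal $-\Theta g_H$ at lag $H+1$, and vanish afterwards. Hence $\|DG_\infty\|\lesssim\eta^2$, and so $\|DG_\infty\|\le\eta$.

Finally, let $\widehat K$ minimize
$$\sum_{t=1}^H\big\|[-K\ \ I]g_t\big\|_F^2+\eta^3\|K\|_F^2.$$
Since $\|K_0\|_F^2\le R^4$, comparison with $K_0$ bounds the minimum by $\eta^3(1+R^4)$. Thus $\Lambda_\infty=F_{\widehat K}$ has norm at most $L$, and $\|\Lambda_\infty G_\infty-I\|\lesssim\eta^{3/2}$. The latter norm is therefore at most $\eta$. The first frame condition holds because $[-\widehat K\ \ I]g_0=I$. ∎

**Proof of Theorem 3.1.** Call the procedure of Section 3.3, with a guess $\widehat R\ge R_0$ in place of $R$, a *run*. Suppose that $\widehat R\ge R$, so that the system is $\widehat R$-safe. By Lemma 3.7 and a union bound, all $H$ extensions succeed except with conditional probability
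$$\widehat R^{O(1)}e^{-\widehat R^2/2}\le2^{-\widehat R}.$$
The extensions use $HN$ resets. By Lemmas 3.8 and 3.6, the remainder of the run uses $\widehat R^{O(1)}$ resets over infinite time. A successful run thus uses fewer than $\widehat R^{c_4}$ resets, for an absolute integer $c_4\ge1$.

Use the guesses $\widehat R=2^i\max\{R_0,p\}$ for $i=0,1,\dots$ in turn. Abandon a run when it reaches $\widehat R^{c_4}$ resets. Also abandon it, with a reset, if a prescribed operation is undefined or a prescribed pair lies outside $Z$. This defines an admissible learner for every system, and each run costs at most $\widehat R^{c_4}$ resets.

Let $R_1\le\max\{R_0,2R\}$ be the first guess that is at least $R$. With probability at least $1-2^{-R}$, no later guess is used, and then $\mathcal N\le2R_1^{c_4}$. Moreover, summing over guesses,
$$\mathbb E\,\mathcal N\le2R_1^{c_4}+\sum_{\widehat R\ge R_1}2^{-\widehat R}(2\widehat R)^{c_4}\le2R_1^{c_4}+O(1).$$
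Since $R\ge2$, both bounds are at most $R^c$ for an absolute constant $c$.

For the second assertion, use the linear policy of Lemma 3.6. All computations are then matrix products, orthonormalizations, least-squares problems, roundings, and checks of the inequalities defining $Z_{\widehat R}$. The matrices have size polynomial in $\widehat R$. On $\mathbb N$, all the operators used have memory at most $H$, so the work per step does not grow with time. The stated bound follows on the event that no guess exceeds $R_1$. ∎

**Proof of Theorem 3.9.** The safety properties of (4.1) were verified in Section 4. As a reference, run the learner on (4.1) with $b=0$ and $d=[1/2;0]$. Then $x_0(t)=t/2$, so each episode contains at most $\lfloor16\lambda\rfloor+1\le17\lambda$ inputs.

Draw $b$ uniformly from $\{\pm1\}^m$, independently of the reference run. For each $u\in U$, Hoeffding's inequality gives
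$$\mathbb P\left(\frac{3\lambda}m|b^\top u|>\frac12\right)\le2e^{-m/(72\lambda^2)}. \tag{A.10}$$
By a union bound, with probability at least $1/2$, every state in the first $N_0$ reference episodes satisfies $|b^\top x'|/\sqrt m\le1/2$.

On the system with parameter $b$, use the disturbance
$$d'=0,\qquad d_0=\tfrac12-\operatorname{sat}\!\left(b^\top x'/\sqrt m\right),$$
where $\operatorname{sat}$ clips to $[-1/2,1/2]$. It has norm at most one. On the event just described, and with the same random numbers, it reproduces the first $N_0$ reference episodes exactly. Averaging over $b$ proves the second assertion.

For a deterministic learner, fix a value of $b$ for which the event occurs. The resulting disturbance values are deterministic and can be fixed in advance. This proves the first assertion. ∎

**Proof of Proposition 3.10.** In episode $i$, choose any $\Theta_i$ that satisfies the hypothesis and for which $|x_j^+-\Theta_iz_j|\le1$ on the previously recorded transitions $j<i$. The true matrix is one such choice. Apply the safe controller of $\Theta_i$ until a transition satisfies $|x^+-\Theta_iz|>\lambda$. Record this transition as $(z_i,x_i^+)$, and reset. Until then, the state stays in the invariant set of $\Theta_i$. Thus all applied pairs, including $z_i$, lie in $Z_R$.

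Put $\Delta_i=\Theta_i-\Theta$ and $V_i=R^{-2}I+\sum_{j<i}z_jz_j^\top$. We have $\|\Delta_i\|\le2R$ and $|\Delta_iz_j|\le2$ for $j<i$. Hence $\|\Delta_iV_i^{1/2}\|^2\le4i$. If episode $i\le\tau$ ends, then
$$2\sqrt\tau\le\lambda-1<|\Delta_iz_i|\le2\sqrt i\,|V_i^{-1/2}z_i|.$$
It follows that
$$\det V_{i+1}=(1+|V_i^{-1/2}z_i|^2)\det V_i>2\det V_i.$$
Having $\tau$ resets would therefore imply $2^\tau<(1+\tau R^4)^p$. But $2\le p\le R$ gives $\tau\le12R^2$, and so
$$(1+\tau R^4)^p\le R^{10p}<R^{11p}\le2^\tau.$$
This is a contradiction. ∎
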